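# Stronger Partial Optimality Conditions for the Preordering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preordering problem asks for a reflexive and transitive relation of maximum total value. Stein, Irmai and Andres (2026) solve this NP-hard problem partially by a cut, a join and a fixation condition. We strengthen all three, using random maps that adapt to the preorder they improve. The main result is a cut condition that strictly subsumes theirs and is decided by one linear program. On an explicit family of instances with $n$ elements, it fixes all but $6n$ of the $n(n-1)$ variables, while their algorithms fix none. Their join condition, so far tested heuristically, is shown to be NP-complete. We give a polynomial-time test that succeeds whenever that condition holds with a factor of two to spare. Under the Unique Games Conjecture, this factor is optimal.

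## 1 Introduction

A *preorder* $\lesssim$ on a finite set $V$ is a reflexive and transitive relation. It groups the elements of $V$ into clusters and orders these clusters partially. In the preordering problem, each ordered pair $ab$ of distinct elements has a real value, and the total value of the pairs with $a\lesssim b$ is to be maximized. The problem is NP-hard even if all values are $\pm1$ (Weller et al., 2012). A *partial optimality condition* certifies for a pair $ij$ that $i\lesssim j$ in some optimal preorder, or that $i\not\lesssim j$ in some optimal preorder.

The strongest such conditions known to us are those of Stein et al. (2026). Their cut condition certifies $i\not\lesssim j$ if the negative value of $ij$ outweighs all positive values in a dicut that separates $i$ from $j$. For values $\pm1$, it fails once there are two arc-disjoint positive paths from $i$ to $j$, however long.

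We observe that only the interval $\{k\mid i\lesssim k\lesssim j\}$ needs to be cut. For $k$ in this interval, the pairs $ik$ and $kj$ are certainly related, so their negative values count in favor of the cut. The interval is unknown in advance. Hence, we cut at random and optimize the distribution against the worst interval. We obtain the following results.

- A cut condition that strictly subsumes that of Stein et al. and is decidable in polynomial time (Thm. 1). Its strength is characterized in Thm. 2 and separated from all their algorithms in Thm. 6.
- A join condition that strictly subsumes theirs (Thm. 3), and the threshold up to which theirs can be matched in polynomial time (Thm. 5).
- A fixation condition that subsumes theirs and can contract noisy clusters regardless of the weight of their boundary (Thm. 4, Cor. 2).

The proofs are collected in App. A.

### 1.1 Problem statement

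For any set $V$, let $P_V$ be the set of ordered pairs of distinct elements. For $t\in\mathbb R$, let $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

**Definition 1** (Wakabayashi, 1998). Let $V\neq\emptyset$ be finite and $c\in\mathbb R^{P_V}$. Let $X_V$ consist of the $x\in\{0,1\}^{P_V}$ with $x_{pq}+x_{qr}-x_{pr}\le1$ for all distinct $p,q,r$. The instance $\mathrm{POP}_{V,c}$ of the *preordering problem* is to maximize $\varphi_c(x)=\sum_{e\in P_V}c_ex_e$ over $X_V$. A *solution* is a maximizer.

We set $x_{pp}=1$. When a pair $ij$ is under consideration, $V'=V\setminus\{i,j\}$. The *instance of a digraph* has the value $1$ on the arcs and $-1$ on all other pairs. Statements about running time refer to rational values.

## 2 Related Work

Böcker et al. (2009) fix variables of the preordering problem by comparing lower and upper bounds. Stein et al. (2026) generalize this test and add cut and join conditions, building on work on clustering by Lange et al. (2019). We recall their three theorems in Sec. 5.

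For instances of digraphs, Weller et al. (2012) show that no arc needs to be inserted if the digraph has no diamond, i.e., no non-arc $ij$ with two paths of length two from $i$ to $j$. Cor. 1 extends this to individual pairs in arbitrary digraphs. The local search of Irmai et al. (2026) uses special cases of the map in Def. 2.

Improving maps, also in linear form, are developed by Shekhovtsov (2014). Comparison with a weighted average of competitors appears in dead-end elimination (Goldstein, 1994). Our use of random thresholds is standard (Lovász, 1983), and Prop. 3 dualizes the selection problem of Rhys (1970) and Balinski (1970). The energy in the join condition resembles the linear 3-cut problem, for which a factor of two is likewise obtained from two separate cuts (see Bérczi et al., 2020).

For clustering, twins, elements with similar neighborhoods and almost-cliques are merged by Guo (2009), Böcker et al. (2011) and Cohen-Addad et al. (2023). Inequality (4) and Cor. 2 are counterparts of such rules for preorders.

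## 3 Constraint Penalization

Variables fixed earlier are recorded in a partial function $\hat x$ from $P_V$ to $\{0,1\}$, with $\hat x_{pp}=1$. The notation $\hat x_e\ne b$ includes the case $e\notin\operatorname{dom}\hat x$. Let $X_V[\hat x]$ be the set of $x\in X_V$ that extend $\hat x$. We assume that it is non-empty and write $\mathrm{POP}_{V,c}[\hat x]$ for the problem restricted to it. Throughout, $ij\in P_V\setminus\operatorname{dom}\hat x$.

We encode $\hat x$ in the values. Let $M=1+\sum_e|c_e|$ and
$$\hat c_e=\begin{cases}M&\text{if }\hat x_e=1\\-M&\text{if }\hat x_e=0\\c_e&\text{otherwise.}\end{cases}$$

**Lemma 1.** *If $x\in X_V[\hat x]$, $x'\in X_V$ and $\varphi_{\hat c}(x')\ge\varphi_{\hat c}(x)$, then $x'\in X_V[\hat x]$ and $\varphi_c(x')\ge\varphi_c(x)$.*

## 4 Improving Maps

It is enough for a map to be improving in expectation:

**Proposition 1.** *Let $b\in\{0,1\}$. Suppose that for every $x\in X_V[\hat x]$ with $x_{ij}=1-b$, there is a random $x'\in X_V$ with $x'_{ij}=b$ and $\mathbb E\,\varphi_{\hat c}(x')\ge\varphi_{\hat c}(x)$. Then $\mathrm{POP}_{V,c}[\hat x]$ has a solution $x^*$ with $x^*_{ij}=b$.*

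We use three maps. The first removes a dicut from a part of the preorder only.

**Definition 2.** A set $I\subseteq V$ is *convex* for $x\in X_V$ if $p,q\in I$ and $x_{pr}=x_{rq}=1$ imply $r\in I$. For $U\subseteq I$, the *local dicut map* $\sigma_{I,U}$ sets the pairs in $U\times(I\setminus U)$ to $0$ and changes nothing else.

**Lemma 2.** *If $I$ is convex for $x\in X_V$, then $\sigma_{I,U}(x)\in X_V$.*

The *join map* $\sigma_{ij}$ sets to $1$ every pair $pq$ with $x_{pi}=x_{jq}=1$. It maps $X_V$ to $X_V$ (Stein et al., 2026, Lemma 2).

For $r\in U\subseteq V$, the *copy map* is $\tau_{U,r}(x)_{pq}=x_{f(p)f(q)}$, where $f$ sends all of $U$ to $r$ and fixes the other elements. It maps $X_V$ to $X_V$, since the preimage of a preorder is a preorder.

## 5 Partial Optimality Conditions

The cut and join conditions are expressed by the same quantity.

**Definition 3.** A *network* $H=(N,\alpha,\beta,w)$ consists of a finite set $N$, of $\alpha,\beta\in\mathbb R^N$ and of $w\in\mathbb R_{\ge0}^{P_N}$. For $S\subseteq N$ and $u\in[0,1]^N$, let
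$$\Phi(S,u)=\sum_{k\in S}\bigl((1-u_k)\alpha_k+u_k\beta_k\bigr)+\sum_{kl\in P_S}w_{kl}(u_k-u_l)^+ .$$
The *value* of $H$ is
$$\Gamma(H)=\min_{u\in[0,1]^N}\ \max_{S\subseteq N}\ \Phi(S,u).$$

Here, $u$ describes a random cut. If $\theta$ is uniform in $[0,1)$ and $T=\{k\mid u_k>\theta\}$, then
$$\mathbb E\,\Phi(S,\mathbf 1_T)=\Phi(S,u).\tag{1}$$

### 5.1 Cut Conditions

In our notation, the condition in Thm. 1 of Stein et al. (2026) is that
$$c_{ij}^-\ \ge\sum_{pq\in U\times(V\setminus U)}\hat c_{pq}^+\qquad\text{for some $U$ with }i\in U,\ j\notin U.\tag{C}$$

Let $H^0_{ij}$ be the network with
$$N=\{k\in V'\mid\hat x_{ik}\ne0\ne\hat x_{kj}\},\qquad\alpha_k=\hat c_{ik},\qquad\beta_k=\hat c_{kj},\qquad w_{pq}=\hat c_{pq}^+.$$

**Theorem 1.** *There is a solution $x^*$ to $\mathrm{POP}_{V,c}[\hat x]$ with $x^*_{ij}=0$ for all $ij\notin\operatorname{dom}\hat x$ that satisfy*
$$c_{ij}+\Gamma(H^0_{ij})\le0.\tag{2}$$
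*Moreover, (C) implies (2), and (2) is decidable in polynomial time.*

**Example 1.** Let $V=\{i,p,q,j\}$, $c_{ij}=-1$, $c_{ip}=c_{qj}=2$, $c_{iq}=c_{pj}=-2$ and $c_{pq}=6$. Let all other values be $0$ and $\hat x=\emptyset$. Then (C) fails, and every $u\in\{0,1\}^N$ has $\max_S\Phi(S,u)\ge2$. Yet $u\equiv\frac12$ shows $\Gamma(H^0_{ij})=0$. Thus, (2) holds, and randomization is needed to establish it.

Constant vectors $u$ give a specialization that is cheaper to test:

**Corollary 1.** *Let $\hat x=\emptyset$. Then (2) holds if, for some $\lambda\in[0,1]$,*
$$c_{ij}+\sum_{k\in V'}\bigl((1-\lambda)c_{ik}+\lambda c_{kj}\bigr)^+\le0.$$
*For the instance of a digraph $(V,E)$, $\Gamma(H^0_{ij})$ is the number of paths of length two from $i$ to $j$. Hence, Thm. 1 fixes every non-arc with at most one such path, and at most $|E|+\frac12\sum_k\deg^{\rm in}(k)\deg^{\rm out}(k)$ variables remain.*

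To compare (C) and (2) for general values, we ask under which changes of $c$ the conclusion $x^*_{ij}=0$ survives.

**Definition 4.** Let $\eta\in[0,1]$. Call $c'$ an *$\eta$-perturbation* of $c$ if $c'_{ij}=c_{ij}$ and, for some $z\in[0,1]^{V'}$, all $k\in V'$ and all $pq\in P_{V'}$,
$$c'_{ik}\le z_k(c_{ik}^+-\eta c_{ik}^-),\qquad c'_{kj}\le z_k(c_{kj}^+-\eta c_{kj}^-),\qquad c'_{pq}\le\min\{z_p,z_q\}\,c_{pq}^+.$$
Call $ij$ *$\eta$-robust* if $\mathrm{POP}_{V,c'}$ has a solution with $x_{ij}=0$ for every such $c'$.

Thus, elements may be scaled down, and only the fraction $\eta$ of the negative values of the pairs $ik$ and $kj$ is guaranteed. The larger $\eta$ is, the more pairs are robust.

**Theorem 2.** *Let $\hat x=\emptyset$.*

1. *(C) holds if and only if $ij$ is $0$-robust.*
2. *If $ij$ is $\frac12$-robust, then (2) holds. If (2) holds, then $ij$ is $1$-robust.*
3. *For the instance of a digraph, (2) holds if and only if $ij$ is $1$-robust.*

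### 5.2 Join Conditions

For disjoint $U\ni i$ and $U'\ni j$, let
$$Q=\bigl((V\setminus U)\times U\bigr)\cup\bigl(U'\times(V\setminus U')\bigr),\qquad Q'=\{pq\in U\times U'\mid\hat x_{pi}\ne0\ne\hat x_{jq}\},$$
and $\omega(U,U')=\sum_{e\in Q}\hat c_e^++\sum_{e\in Q'}\hat c_e^-$. The condition in Thm. 2 of Stein et al. (2026), with compatibility with $\hat x$ tested as in their Cor. 3, is that
$$c_{ij}^+\ge\omega(U,U')\qquad\text{for some such }U,U'.\tag{J}$$

For $R\subseteq P_{V'}$, we define a network $H^1_{ij,R}$ with up to two nodes per element of $V'$:

| Node | Present if | $\alpha$ | $\beta$ |
|---|---|---|---|
| $p_A$ | $\hat x_{pi}\ne0$ and $\hat x_{pj}\ne1$ | $-\hat c_{pj}$ | $\hat c_{pi}$ |
| $q_B$ | $\hat x_{jq}\ne0$ and $\hat x_{iq}\ne1$ | $\hat c_{jq}$ | $-\hat c_{iq}$ |

Between nodes that are present, let $w_{p_Aq_A}=w_{p_Bq_B}=\hat c^+_{pq}$ for $pq\in P_{V'}\setminus R$, and $w_{q_Bp_A}=\hat c_{pq}^-$ for $pq\in P_{V'}$. All other entries of $w$ are $0$. The pairs in $R$ are paid for in advance:

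**Theorem 3.** *If some $R\subseteq P_{V'}$ satisfies*
$$c_{ij}\ \ge\ \sum_{e\in R}\hat c_e^++\Gamma(H^1_{ij,R}),\tag{3}$$
*then $\mathrm{POP}_{V,c}[\hat x]$ has a solution $x^*$ with $x^*_{ij}=1$.*

**Proposition 2.** *If $c_{ij}^+\ge\omega(U,U')$, then (3) holds with $R=(U'\times U)\cap P_{V'}$. If $c_{ij}^+\ge2\,\omega(U,U')$, then (3) holds with $R=\emptyset$.*

For $\hat x=\emptyset$, the choice $R=\emptyset$ and $u\equiv\frac12$ shows that (3) also follows from
$$2c_{ij}\ge\sum_{k\in V'}\bigl((c_{ki}-c_{kj})^++(c_{jk}-c_{ik})^+\bigr).\tag{4}$$
If $c\equiv1$ and $|V|\ge3$, then (4) holds and (J) fails. So the subsumption is strict.

### 5.3 Fixation Conditions

Let $\delta(U)$ be the set of pairs with exactly one element in $U$. Thm. 3 of Stein et al. (2026) replaces the preorder inside $U$ and bounds the loss on $\delta(U)$ by a constant. We let this bound depend on the preorder that is replaced.

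**Theorem 4.** *Let $i,j\in U\subseteq V$, $b\in\{0,1\}$, and $y\in X_U$ with $y_{ij}=b$. Let $\tau\colon X_V[\hat x]\to X_V$ be a random map such that $\tau(x)$ equals $y$ on $P_U$ and $x$ on $P_{V\setminus U}$. Let $\mathrm{ub}'\in\mathbb R$ and $d\in\mathbb R^{P_U}$. Suppose that all $x\in X_V[\hat x]$ with $x_{ij}=1-b$ satisfy*
$$\mathbb E\sum_{e\in\delta(U)}\hat c_e\bigl(x_e-\tau(x)_e\bigr)\ \le\ \mathrm{ub}'+\sum_{e\in P_U}d_e(1-x_e)\ \le\ \sum_{e\in P_U}\hat c_e(y_e-x_e).\tag{5}$$
*Then $\mathrm{POP}_{V,c}[\hat x]$ has a solution $x^*$ with $x^*_{ij}=b$.*

Their theorem follows by taking $d=0$ and a deterministic $\tau$ with values in $X_V[\hat x]$. The additional freedom makes it possible to remove the constant altogether:

**Lemma 3.** *Let $\tau=\tau_{U,r}$ with $r$ uniform in $U$, so that $y\equiv1$. Then the first inequality of (5) holds for all $x\in X_V$ with $\mathrm{ub}'=0$ and*
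$$d_{pq}=\frac1{|U|}\sum_{k\notin U}\bigl((\hat c_{qk}-\hat c_{pk})^++(\hat c_{kp}-\hat c_{kq})^+\bigr).$$

**Corollary 2.** *Consider a digraph in which all pairs in $P_U$ are arcs and all elements of $U$ have the same in- and out-neighbors outside $U$. Let $c$ arise from its instance by changing the signs of some pairs, such that each element of $U$ lies in at most $|U|/4$ changed pairs. Then $\mathrm{POP}_{V,c}$ has a solution that equals $1$ on $P_U$.*

## 6 Algorithms

### 6.1 Applying Thm. 1

Although $\Gamma$ involves exponentially many sets $S$, it has a compact description.

**Proposition 3.** *$\Gamma(H)$ is the minimum of $\sum_{k\in N}t_k$ over $u\in[0,1]^N$ and $t,g,h\ge0$ subject to*
$$\begin{aligned}g_{kl}+h_{kl}&\ge w_{kl}(u_k-u_l)&&\forall kl\in P_N,\\ t_k&\ge(1-u_k)\alpha_k+u_k\beta_k+\sum_{l\ne k}(g_{kl}+h_{lk})&&\forall k\in N.\end{aligned}$$

Thus, (2) is decided by a linear program with $O(|V|^2)$ variables and constraints.

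### 6.2 Applying Thm. 3

By Prop. 3, (3) is decidable in polynomial time for every given $R$. One can take $R=\emptyset$, and also the set $R$ of Prop. 2 for any heuristic candidate $U,U'$. Next, we determine how closely any polynomial-time method can match (J).

Call an algorithm *sound* if it accepts $(V,c,ij)$ only if $\mathrm{POP}_{V,c}$ has a solution with $x_{ij}=1$. For $\rho\ge1$, say that it *$\rho$-covers* (J) if it accepts whenever $c_{ij}^+\ge\rho\,\omega(U,U')$ for some $U,U'$, where $\hat x=\emptyset$.

**Theorem 5.**

1. *There is a sound polynomial-time algorithm that $2$-covers (J).*
2. *Deciding (J) is NP-complete. Unless $\mathrm P=\mathrm{NP}$, no sound polynomial-time algorithm $1$-covers (J).*
3. *If the Unique Games Conjecture holds and $\mathrm P\ne\mathrm{NP}$, no sound polynomial-time algorithm $\rho$-covers (J) for any constant $\rho<2$.*

The obstacle disappears once the reverse pair has been fixed to $0$, for instance by Thm. 1. Obtain $\Psi(u)$ from $\Phi(N,u)$ for $H^1_{ij,\emptyset}$ by two changes. Replace the term of each node by its positive part. For each $pq\in P_{V'}$, keep only the larger of the terms of $p_Aq_A$ and $p_Bq_B$.

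**Proposition 4.** *Let $\hat x_{ji}=0$. If $c_{ij}\ge\min_{u\in[0,1]^N}\Psi(u)$, then $\mathrm{POP}_{V,c}[\hat x]$ has a solution with $x_{ij}=1$. This inequality is implied by (J) and is decidable in polynomial time.*

### 6.3 Applying Thm. 4

Let $U$ be given, and let $\tau$ and $d$ be as in Lemma 3. We minimize $\sum_{e\in P_U}(\hat c_e-d_e)(1-x_e)$ over the $x\in[0,1]^{P_U}$ that satisfy $x_{ij}=0$ and the inequalities of Def. 1. If the minimum of this linear program is non-negative, (5) holds. The proof of Cor. 2 shows that this test succeeds in the situation of that corollary.

## 7 Comparison

We now exhibit instances on which the earlier conditions make no progress from $\hat x=\emptyset$.

### 7.1 Toroidal Instances

Stein et al. (2026, Sec. 6.4) apply their fixation condition to a set $U\ni i,j$ by testing $\mathrm{lb}-\mathrm{ub}\ge\mathrm{ub}'$, with the following bounds.

- $\mathrm{lb}$ is at most the optimum on $U$ subject to $x_{ij}=b$. In a variant for $U=V$, it is at most the unconstrained optimum.
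- $\mathrm{ub}$ is at least the optimum on $U$ subject to $x_{ij}=1-b$. It is the sum of an upper bound for the pairs that meet $\{i,j\}$ and a *packing bound* for the other pairs. The packing bound partitions these into triples $\{pq,qr,pr\}$ and singletons and maximizes over each part separately. An exact value is used instead only if the non-negative pairs in $U$ form a transitive relation.
- $\mathrm{ub}'$ is either the sum of $c^+$ over $\delta(U)$, or the sum of $c^+$ over one direction of $\delta(U)$ plus the sum of $c^-$ over the other.

**Theorem 6.** *Let $m\ge5$, $V=\mathbb Z_m^2$ and $n=m^2$. Consider the instance of the digraph with the arcs $v\to v+g$ for $g\in\{(1,0),(0,1),(-1,-1)\}$. For no pair and no choice of subsets does (C), (J) or the test above succeed. Thm. 1 fixes all but $6n$ of the $n(n-1)$ variables.*

### 7.2 Random Instances

The separation from (C) and (J) is typical of sparse digraphs.

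**Proposition 5.** *Let each ordered pair of $n$ elements be an arc independently with probability $\pi$, where $n\pi/\log n\to\infty$ and $n\pi^2\to0$. With probability $1-o(1)$, no pair satisfies (C) or (J), and Thm. 1 fixes a fraction $1-o(1)$ of the variables.*

## 8 Conclusion

Random maps that act on convex parts of a preorder yield strictly stronger cut and join conditions, and random copy maps yield a stronger fixation condition. The cut condition remains decidable in polynomial time and can raise the fraction of fixed variables from zero to almost one. The earlier join condition can be matched efficiently up to a factor of two and, under the Unique Games Conjecture, no better. The comparison here is analytical. Running times on real data and the search for the set $U$ in Thm. 4 are not examined.

## A Proofs

For a network and $z,u\in[0,1]^N$, let
$$\bar\Phi(z,u)=\sum_{k\in N}z_k\bigl((1-u_k)\alpha_k+u_k\beta_k\bigr)+\sum_{kl\in P_N}\min\{z_k,z_l\}\,w_{kl}(u_k-u_l)^+.$$
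This is the expectation of $\Phi(\{k\mid z_k>\theta\},u)$ for $\theta$ uniform in $[0,1)$, and $\bar\Phi(\mathbf 1_S,u)=\Phi(S,u)$. Therefore,
$$\max_{z\in[0,1]^N}\bar\Phi(z,u)=\max_{S\subseteq N}\Phi(S,u).\tag{6}$$

### Proof of Lemma 1

If $x'$ violates $\nu$ entries of $\hat x$, then
$$\varphi_{\hat c}(x')-\varphi_{\hat c}(x)=\sum_{e\notin\operatorname{dom}\hat x}c_e(x'_e-x_e)-\nu M.$$
The sum is less than $M$, so $\nu=0$. The right-hand side then equals $\varphi_c(x')-\varphi_c(x)$. ∎

### Proof of Prop. 1

Let $x$ be a solution. If $x_{ij}=1-b$, some outcome $x'$ has $\varphi_{\hat c}(x')\ge\varphi_{\hat c}(x)$. By Lemma 1, it is a solution. ∎

### Proof of Lemma 2

Let $x'=\sigma_{I,U}(x)$, and suppose $x'_{pr}=x'_{rq}=1$ and $x'_{pq}=0$. Since $x'\le x$, transitivity gives $x_{pq}=1$. Hence $p\in U$ and $q\in I\setminus U$, and $r\in I$ by convexity. If $r\in U$, then $x'_{rq}=0$. Otherwise $x'_{pr}=0$. Both are contradictions. ∎

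### Proof of Thm. 1

Let $x$ be a solution with the fewest ones. Suppose that $ij$ satisfies (2) and $x_{ij}=1$. The interval $I=\{k\mid x_{ik}=x_{kj}=1\}$ is convex and contains $i$ and $j$. Moreover, $S=I\setminus\{i,j\}$ is a subset of $N$.

Let $u$ attain $\Gamma(H^0_{ij})$, draw $T$ as in (1), and let $x'=\sigma_{I,\{i\}\cup(S\cap T)}(x)$. By Lemma 2, $x'\in X_V$. The pairs set to $0$ are

- the pair $ij$,
- the pairs $ik$ with $k\in S\setminus T$,
- the pairs $kj$ with $k\in S\cap T$,
- the pairs $pq$ with $p\in S\cap T$ and $q\in S\setminus T$.

On the first three kinds, $x$ equals $1$, so the losses are exactly $c_{ij}$, $\alpha_k$ and $\beta_k$. A pair of the last kind loses at most $w_{pq}$. Thus,
$$\varphi_{\hat c}(x)-\varphi_{\hat c}(x')\le c_{ij}+\Phi(S,\mathbf 1_T).$$
By (1) and (2), the expectation of the right-hand side is at most $0$. By Lemma 1, some outcome $x'$ is a solution. It has fewer ones than $x$, a contradiction.

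Now let $U$ satisfy (C), and let $u=\mathbf 1_{U\cap N}$. Every non-zero term of $\Phi(S,u)$ equals $\hat c_e$ or $\hat c_e^+$ for a pair $e\in U\times(V\setminus U)$ other than $ij$, and distinct terms belong to distinct pairs. Hence $\Gamma(H^0_{ij})\le c_{ij}^--c_{ij}^+=-c_{ij}$.

The running time follows from Prop. 3. ∎

### Proof of Cor. 1

For $u\equiv\lambda$, the second sum in $\Phi$ vanishes. This gives the first claim.

For a digraph, let $K=\{k\in V'\mid c_{ik}=c_{kj}=1\}$. The choice $\lambda=\frac12$ shows $\Gamma\le|K|$, and $\Phi(K,u)\ge|K|$ for every $u$. Finally, each remaining non-arc accounts for at least two of the at most $\sum_k\deg^{\rm in}(k)\deg^{\rm out}(k)$ paths of length two. ∎

### Proof of Thm. 2

Write $\mathbf 1$ for the preorder that relates all pairs.

**Part 1.** No pair in $U\times(V\setminus U)$ enters $i$ or leaves $j$. So (C) is inherited by every $0$-perturbation, and Thm. 1 gives robustness.

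Conversely, let $c'_{ij}=c_{ij}$ and $c'_e=c_e^+$ for all other $e$. This is a $0$-perturbation, so it has a solution $x$ with $x_{ij}=0$. For $U=\{k\mid x_{ik}=1\}$, $x$ vanishes on $U\times(V\setminus U)$. Therefore,
$$0\ge\varphi_{c'}(\mathbf 1)-\varphi_{c'}(x)\ge-c_{ij}^-+\sum_{e\in U\times(V\setminus U)}c_e^+.$$

**Part 2.** Assume (2), and let $c'$ be a $1$-perturbation with vector $z$. Its function $\Phi'$ satisfies $\Phi'(S,u)\le\bar\Phi(z\cdot\mathbf 1_S,u)$, where the product is componentwise. By (6), $c'$ satisfies (2), and Thm. 1 applies to it.

Now assume that (2) fails. The function $\bar\Phi$ is continuous, concave in $z$ and convex in $u$, and both variables range over compact convex sets. So minimum and maximum can be interchanged (Sion, 1958). By (6), there is a $z$ with $c_{ij}+\bar\Phi(z,u)>0$ for all $u$.

Define a $\frac12$-perturbation $c'$ by this $z$, with equality throughout Def. 4 and with the value $0$ on all pairs that enter $i$ or leave $j$. Since $t^+-\frac12t^-=\max\{t,\frac t2\}$,
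$$c'_{ik}\ge z_k\alpha_k,\qquad c'_{kj}\ge z_k\beta_k,\qquad c'_{ik}+c'_{kj}\ge\tfrac12z_k(\alpha_k+\beta_k).$$
Take any $x\in X_V$ with $x_{ij}=0$, and let $u_k=\frac12(1+x_{ik}-x_{kj})$. The possible values $(0,1)$, $(1,0)$, $(0,0)$ of $(x_{ik},x_{kj})$ correspond to $u_k=0,1,\frac12$. In each case,
$$c'_{ik}(1-x_{ik})+c'_{kj}(1-x_{kj})\ge z_k\bigl((1-u_k)\alpha_k+u_k\beta_k\bigr).$$
If $pq\in P_{V'}$ and $x_{pq}=1$, then $x_{ip}\le x_{iq}$ and $x_{pj}\ge x_{qj}$, so $u_p\le u_q$. Hence $1-x_{pq}\ge(u_p-u_q)^+$ for all $pq\in P_{V'}$. Summing up,
$$\varphi_{c'}(\mathbf 1)-\varphi_{c'}(x)\ge c_{ij}+\bar\Phi(z,u)>0.$$
So $ij$ is not $\frac12$-robust.

**Part 3.** One direction is contained in Part 2. If (2) fails, then $c_{ij}+|K|>0$, with $K$ as in the proof of Cor. 1. Let $c'_{ij}=c_{ij}$, let $c'_{ik}=c'_{kj}=1$ for $k\in K$, and let all other values be $0$. This is a $1$-perturbation with $z=\mathbf 1_K$. Every $x$ with $x_{ij}=0$ has $\varphi_{c'}(x)\le|K|<2|K|+c_{ij}=\varphi_{c'}(\mathbf 1)$. ∎

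### Proof of Thm. 3

Let $x\in X_V[\hat x]$ with $x_{ij}=0$, and let
$$A=\{p\mid x_{pi}=1,\ x_{pj}=0\},\qquad B=\{q\mid x_{jq}=1,\ x_{iq}=0\}.$$
These sets may intersect, but $i\in A\setminus B$ and $j\in B\setminus A$. Each is the intersection of a down-closed and an up-closed set. So each is convex for $x$, and thus for every preorder contained in $x$. Moreover,
$$S=\{p_A\mid p\in A\setminus\{i\}\}\cup\{q_B\mid q\in B\setminus\{j\}\}\subseteq N.$$

**The map.** Let $u$ attain $\Gamma(H^1_{ij,R})$, and draw $T$ as in (1). Define
$$A'=\{i\}\cup\{p\mid p_A\in S\setminus T\},\qquad B'=\{j\}\cup\{q\mid q_B\in S\cap T\}.$$
Let $x''=\sigma_{B,B'}(\sigma_{A,A\setminus A'}(x))$ and $x'=\sigma_{ij}(x'')$. Both lie in $X_V$, and $x'_{ij}=1$. The preorder $x''$ arises from $x$ by setting to $0$ the pairs in
$$D=\bigl((A\setminus A')\times A'\bigr)\cup\bigl(B'\times(B\setminus B')\bigr).$$
No pair in $D$ leaves $i$, enters $j$, or lies in $A'\times B'$.

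We claim that $x'$ equals $1$ on $A'\times B'$ and equals $x''$ elsewhere. We have $x''_{pi}=1$ if and only if $p\in A'$ or $x_{pi}=x_{pj}=1$. Likewise, $x''_{jq}=1$ if and only if $q\in B'$ or $x_{jq}=x_{iq}=1$. This shows $x'=1$ on $A'\times B'$. Now let $x''_{pi}=x''_{jq}=1$. If $p\notin A'$, then $x''_{pj}=x_{pj}=1$. If $q\notin B'$, then $x''_{iq}=x_{iq}=1$. In either case, $x''_{pq}=1$ already holds by transitivity. The claim follows.

**The loss.** The contributions to $\varphi_{\hat c}(x)-\varphi_{\hat c}(x')$ are as follows.

| Pair | Range | Contribution |
|---|---|---|
| $ij$ | | $-c_{ij}$ |
| $pj$ | $p_A\in S\setminus T$ | $-\hat c_{pj}=\alpha_{p_A}$ |
| $pi$ | $p_A\in S\cap T$ | $\hat c_{pi}=\beta_{p_A}$ |
| $jq$ | $q_B\in S\setminus T$ | $\hat c_{jq}=\alpha_{q_B}$ |
| $iq$ | $q_B\in S\cap T$ | $-\hat c_{iq}=\beta_{q_B}$ |
| $pq\in P_{V'}$ | $q_B\in S\cap T$, $p_A\in S\setminus T$ | at most $\hat c^-_{pq}=w_{q_Bp_A}$ |
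| $pq\in P_{V'}$ | $pq\in D$ | at most $\hat c^+_{pq}$ |

For a pair in the last row, $p_Aq_A$ or $p_Bq_B$ leads from $S\cap T$ to $S\setminus T$. Its weight is $\hat c^+_{pq}$ unless $pq\in R$. Therefore,
$$\varphi_{\hat c}(x)-\varphi_{\hat c}(x')\le-c_{ij}+\sum_{e\in R}\hat c_e^++\Phi(S,\mathbf 1_T).\tag{7}$$
By (1) and (3), the expectation is at most $0$, and Prop. 1 applies. ∎

### Proof of Prop. 2

Define $u\in\{0,1\}^N$ by $u_{p_A}=1\Leftrightarrow p\notin U$ and $u_{q_B}=1\Leftrightarrow q\in U'$. We bound each non-zero term of $\Phi(S,u)$ by the summand of a pair in $\omega=\omega(U,U')$.

- For the node $p_A$, take $pj\in Q'$ if $p\in U$, and $pi\in Q$ otherwise.
- For the node $q_B$, take $iq\in Q'$ if $q\in U'$, and $jq\in Q$ otherwise.
- The term of $q_Bp_A$ vanishes unless $p\in U$ and $q\in U'$. Take $pq\in Q'$.
- The term of $p_Aq_A$ vanishes unless $p\notin U$ and $q\in U$. Take $pq\in Q$.
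- The term of $p_Bq_B$ vanishes unless $p\in U'$ and $q\notin U'$. Take $pq\in Q$.

The summand $c_{ij}^-$ of $ij\in Q'$ is not used. The pairs in $R_0=(U'\times U)\cap P_{V'}$ are used at most twice, and all other pairs at most once.

For $R=R_0$, the two terms of each pair in $R_0$ vanish, and the pair is counted once in the sum over $R$. So the right-hand side of (3) is at most $\omega-c_{ij}^-$. For $R=\emptyset$, it is at most $2\omega-c_{ij}^-$. Both claims follow from $c_{ij}=c_{ij}^+-c_{ij}^-$. ∎

### Proof of Thm. 4

We have $\tau(x)_{ij}=b$ and
$$\varphi_{\hat c}(\tau(x))-\varphi_{\hat c}(x)=\sum_{e\in P_U}\hat c_e(y_e-x_e)-\sum_{e\in\delta(U)}\hat c_e(x_e-\tau(x)_e).$$
By (5), the expectation is non-negative, and Prop. 1 applies. ∎

### Proof of Lemma 3

Let $s=|U|$ and $k\notin U$. The expected loss on the pairs from $U$ to $k$ is
$$\frac1s\sum_{q,r\in U}\hat c_{qk}(x_{qk}-x_{rk})=\frac1s\sum_{\{p,q\}\subseteq U}(\hat c_{qk}-\hat c_{pk})(x_{qk}-x_{pk})=\frac1s\sum_{pq\in P_U}(\hat c_{qk}-\hat c_{pk})^+(x_{qk}-x_{pk}).$$
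In the same way, the expected loss on the pairs from $k$ to $U$ is
$$\frac1s\sum_{pq\in P_U}(\hat c_{kp}-\hat c_{kq})^+(x_{kp}-x_{kq}).$$
By transitivity, both $x_{qk}-x_{pk}$ and $x_{kp}-x_{kq}$ are at most $1-x_{pq}$. Summing over $k$ gives the claim. ∎

### Proof of Cor. 2

Let $s=|U|$. For $p\in U$, let $e_p$ and $e'_p$ count the changed pairs containing $p$ in $P_U$ and in $\delta(U)$, respectively. Then $d_{pq}\le\frac2s(e'_p+e'_q)$.

Let $x\in[0,1]^{P_U}$ satisfy the inequalities of Def. 1, and let $\xi=1-x$. Then $\xi_{pq}\le\xi_{pr}+\xi_{rq}$ for every $r\in U$. Averaging over $r$ and summing over the negative pairs gives
$$\sum_{pq\in P_U:\ c_{pq}=-1}\xi_{pq}\le\frac1s\sum_{pq\in P_U}(e_p+e_q)\,\xi_{pq}.$$
Since $e_p+e'_p\le s/4$ for every $p\in U$,
$$\sum_{pq\in P_U}(c_{pq}-d_{pq})\,\xi_{pq}\ge\sum_{pq\in P_U}\Bigl(1-\frac2s(e_p+e'_p+e_q+e'_q)\Bigr)\xi_{pq}\ge0.$$
By Lemma 3, $\mathbb E\,\varphi_c(\tau_{U,r}(x))\ge\varphi_c(x)$ for all $x\in X_V$. If $x$ is a solution, then so is some $\tau_{U,r}(x)$, and it equals $1$ on $P_U$. ∎

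### Proof of Prop. 3

Fix $u$. By (6) and $w\ge0$, $\max_S\Phi(S,u)$ is the maximum of
$$\sum_kz_k\bigl((1-u_k)\alpha_k+u_k\beta_k\bigr)+\sum_{kl}y_{kl}\,w_{kl}(u_k-u_l)^+$$
over $y,z\ge0$ subject to $y_{kl}\le z_k$, $y_{kl}\le z_l$ and $z_k\le1$. Give these constraints the multipliers $g_{kl}$, $h_{kl}$ and $t_k$. The dual is the stated program for fixed $u$, where the positive part can be dropped because $g,h\ge0$. Minimizing over $u$ gives $\Gamma(H)$. ∎

### Proof of Thm. 5

Part 1 follows from Thm. 3 and Props. 2 and 3 with $R=\emptyset$.

For the other parts, let $G=(W,E)$ be a loopless digraph with $n$ nodes. Let $f$ be the least number of nodes whose removal makes $G$ acyclic. We use two known results.

- Given $G$ and $k$, deciding $f\le k$ is NP-hard (Karp, 1972).
- Under the Unique Games Conjecture, distinguishing $f\le\varepsilon n$ from $f\ge(1-\varepsilon)n$ is NP-hard for every $\varepsilon>0$ (Svensson, 2013, Thm. 1.1).

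**Construction.** Let $m=n+2$ and $\kappa\ge0$. The set $V$ consists of $i$, $j$ and elements $v_1,\dots,v_{m-1}$ for every $v\in W$. Write $v_0=j$ and $v_m=i$, and call $t$ the *level* of $v_t$. The values are as follows.

- The *path pairs* $v_tv_{t+1}$, for $v\in W$ and $0\le t<m$, have the value $1$.
- The *forbidden pairs* have the value $-2n$. These are $v_1j$ for $v\in W$, and $w_{t+1}v_t$ for $vw\in E$ and $0\le t<m$.
- The pair $ij$ has the value $\kappa$, and all other pairs have the value $0$.

**Claim 1.** *There are $U,U'$ with $\omega(U,U')=n+f$.*

Let $G-Z$ be acyclic with $|Z|=f$. Choose $h\colon W\setminus Z\to\{1,\dots,n\}$ with $h(v)<h(w)$ for all arcs $vw$ of $G-Z$. Let
$$U'=\{j\}\cup\{v_t\mid v\notin Z,\ t\le h(v)\},\qquad U=\{i\}\cup\{v_t\mid v\notin Z,\ t>h(v)\}.$$
The set $Q$ contains exactly one path pair of each $v\notin Z$. For $v\in Z$, it contains exactly the first and the last. These contribute $n+f$.

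It remains to see that $U\times U'$ contains no forbidden pair. No element of level $1$ lies in $U$, and none of level $m-1$ lies in $U'$. This excludes the forbidden pairs containing $j$ or $i$. For any other, $w_{t+1}\in U$ and $v_t\in U'$ would give $v,w\notin Z$ and $h(w)\le t\le h(v)$, contrary to the choice of $h$.

**Claim 2.** *If $\kappa<n+f$, no solution has $x_{ij}=1$.*

Relate $p$ to $q$ whenever the level of $p$ is at most that of $q$. This preorder has the value $nm$. So it suffices to show that $x_{ij}=1$ implies $\varphi_c(x)\le nm+\kappa-n-f$. This is clear if $x$ contains a forbidden pair, as $2n\ge n+f$. Assume that it contains none.

Then $x$ misses a path pair of every $v$. Otherwise, $v_1\lesssim i\lesssim j$ would give a forbidden pair. Let $Z$ be the set of $v$ for which $x$ misses at least two path pairs. For $v\notin Z$, let $v_{h(v)}v_{h(v)+1}$ be the only missing one.

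Suppose that an arc $vw$ of $G-Z$ has $t:=h(w)\le h(v)$. Then $w_{t+1}\lesssim i\lesssim j\lesssim v_t$, which gives a forbidden pair. Hence $h$ increases strictly along the arcs of $G-Z$. So $G-Z$ is acyclic and $|Z|\ge f$. Thus, $x$ misses at least $n+f$ path pairs, and the claim follows.

**Part 2.** Let $\kappa=n+k$. If $f\le k$, then (J) holds by Claim 1, and a $1$-covering algorithm accepts. If $f>k$, then by Claim 2, (J) fails and a sound algorithm rejects. Membership in NP is witnessed by $U,U'$.

**Part 3.** Choose $\varepsilon>0$ and a rational $r$ with $\rho(1+\varepsilon)\le r<2-\varepsilon$, and let $\kappa=rn$. If $f\le\varepsilon n$, a $\rho$-covering algorithm accepts by Claim 1. If $f\ge(1-\varepsilon)n$, a sound algorithm rejects by Claim 2. ∎

### Proof of Prop. 4

Follow the proof of Thm. 3 with $R=\emptyset$ and a minimizer $u$ of $\Psi$. An element of $A\cap B$ would imply $x_{ji}=1$, so $A\cap B=\emptyset$. Hence at most one of $p_Aq_A$ and $p_Bq_B$ lies in $P_S$, and $\Phi(S,u)\le\Psi(u)$. The first claim follows from (1), (7) and Prop. 1.

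For the vector $u$ in the proof of Prop. 2, $\Psi(u)$ uses each summand of $\omega$ at most once and omits $c_{ij}^-$. So (J) implies $\Psi(u)\le\omega-c_{ij}^-\le c_{ij}$.

Finally, $\Psi$ is a sum of $O(|V|^2)$ maxima of at most three affine functions each. It is thus minimized by a linear program of polynomial size. ∎

### Proof of Thm. 6

**Cuts.** Call $\{v+tg\mid t\in\mathbb Z_m\}$ a *line* of direction $g$. Each direction has $m$ lines, and each line is a directed cycle. Lines of different directions meet in exactly one element, since any two directions have determinant $\pm1$.

Let $\emptyset\ne U\ne V$. Call a line *mixed* if it meets both $U$ and $V\setminus U$. A mixed line contains an arc that leaves $U$ and an arc that enters $U$.

Suppose that at most three lines are mixed. Then every direction has an unmixed line, so all unmixed lines lie on the same side. Each element of the other side lies on three mixed lines, and two such elements would lie on at least five. Consequently, there are always at least three mixed lines, and at least four if $2\le|U|\le n-2$.

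It follows that the right-hand sides of (C) and (J) are at least $3$. Their left-hand sides are at most $1$.

**Fixation with $|U|\le n-2$.** At least four arcs leave $U$ and at least four enter it. The reverse of each arc has the value $-1$. So all choices of $\mathrm{ub}'$ are at least $8$.

Take any preorder on $U$. Removing all pairs that leave $i$ gives a preorder with $x_{ij}=0$ and loses at most $3$. Removing all pairs that enter $i$ or leave $j$ and then applying $\sigma_{ij}$, which adds at most $ij$, gives a preorder with $x_{ij}=1$ and loses at most $7$. Hence $\mathrm{lb}-\mathrm{ub}\le7<\mathrm{ub}'$.

**Fixation with $|U|\ge n-1$.** The $3n$ arcs are partitioned into the $n$ directed triangles $v\to v+(1,0)\to v+(1,1)\to v$. Distinct triangles share no pair of elements.

The six ordered pairs of a triangle contribute at most $1$ to any preorder, because two of its arcs force one reverse pair and three force all three. All other pairs are negative. So the optimum on $V$ is at most $n$. Every preorder on $U$ extends to $V$ with the same value, and thus $\mathrm{lb}\le n$.

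The set $U$ contains a directed triangle, so its non-negative pairs are not transitive, and the packing bound is used. A part with $a$ arcs contributes at least $a/2$: for $a\in\{1,2\}$ take a single arc, and for $a=3$ take all three. At least $3n-18$ arcs lie within $U\setminus\{i,j\}$. The bound for the pairs that meet $\{i,j\}$ is at least $-1$. Hence $\mathrm{ub}\ge\frac32n-10>n$, as $n\ge25$. Since $\mathrm{ub}'\ge0$, the test fails.

**Thm. 1.** The end points of a path of length two differ by $2g$ or by $-g$ for a direction $g$. These six vectors are distinct for $m\ge5$. Each $2g$ arises from one path and each $-g$ from two. By Cor. 1, exactly the $3n$ arcs and their $3n$ reverses remain unfixed. ∎

### Proof of Prop. 5

If $\min\{|U|,n-|U|\}=s\ge1$, the expected number of arcs leaving $U$ is at least $\pi sn/2$. For large $n$, the Chernoff bound shows that at most one arc leaves $U$ with probability at most $e^{-\pi sn/16}$. As $\sum_{s\ge1}2n^se^{-\pi sn/16}\to0$, with probability $1-o(1)$ at least two arcs leave every such $U$. In this case, (C) and (J) fail for all pairs.

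By Cor. 1, a given pair violates (2) with probability at most $\pi+\binom n2\pi^4=o(1)$. Markov's inequality gives the second claim. ∎
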